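# Identification of Maximally Monotone Operators from Band-Limited Inputs: The Exact Worst-Case Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of differential operators are commonly trained on finite Fourier series. Since the targets are discontinuous, it is unclear what such data determine. We answer this question for maximally monotone operators on $L^2(\mathbb T^d)$ that commute with translations. If a maximally monotone model agrees with the target on all inputs with frequencies in a finite set $\Lambda$, then the worst-case difference of the resolvents at $f$ is exactly
$$\min_\nu\big(\|f\|^2-\|\nu*f\|^2\big)^{1/2},$$
where $\nu$ ranges over the probability densities with frequencies in $\Lambda$. No assumption on order, growth or ellipticity is needed. We deduce sharp rates in the local graph distance and an operator-independent error bound for the Fourier–Galerkin method. We also prove that all maximally monotone models fitted to random Fourier series of unbounded degree converge to the target in the graph sense, even when the data are not dense in its graph.

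## 1 Introduction

Differential operators are discontinuous on $L^2$ and may be set-valued. Furuya, Korolev and Yaguchi [9] therefore proposed to learn them in the sense of graph convergence. They showed that encoder–decoder architectures approximate any maximally monotone operator on a given compact subset of $H\times H$, and they gave a version of the architecture that is itself maximally monotone.

Their approximants are built from the resolvent of the target. Their experiments use different information, namely pairs $(u,Au)$ in which $u$ is a finite Fourier series. For a continuous target this distinction would be harmless, because trigonometric polynomials are dense. For a closed target, dense inputs need not produce pairs that are dense in the graph. We are led to ask:

$$\textbf{How much of a maximally monotone operator is determined by band-limited inputs?}$$

There are two obstacles. Two different maximally monotone differential operators can agree on every trigonometric polynomial (Example 1). And even for the subdifferential of the total variation, part of the graph lies at positive distance from all the data (Example 2).

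Both targets in the experiments of [9], the derivative and the $p$-Laplacian, have a property that the theory there does not use: they commute with translations. We show that this symmetry, combined with monotonicity, overcomes both obstacles. Each translate of a data point imposes a monotonicity inequality on the unknown part of the graph. Averaging these inequalities against a nonnegative band-limited kernel cancels the high-frequency part of the outputs, which is the part that cannot be estimated. A duality argument then shows that, in the worst case, these averages contain all the information in the data.

### 1.1 Related works

Resolvents and firmly nonexpansive maps are learned in [3, 13]. When the inputs of the *resolvent* can be chosen, nonexpansiveness controls it near those inputs. Here the resolvent is observed only at the points $u+Au$, which need not come close to the point of interest. The results of [9] concern the existence of approximants, which depend on a compact set. They do not address whether a model that fits the data is close to the target.

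Prediction beyond the training data has been studied for finer grids in [15] and for extrapolation in input space in [1]. Error bounds for Fourier methods applied to nonlinear equations typically use smoothness of the solution or the form of the nonlinearity; see [2], and [6] for consequences in operator learning. Our bounds use neither.

The closest structural result is due to Cavagnari, Savaré and Sodini [5]. They prove that a monotone operator invariant under a group of isometries has an invariant maximal extension. We study how far apart two extensions can be, whether or not they are invariant. For linear operators, our uniqueness statement corresponds to the elementary fact that trigonometric polynomials form a core for a Fourier multiplier.

Several of our tools are borrowed. Comparing a solution with averaged translates of an approximation is the idea of Kuznetsov's estimate for conservation laws [11]. Smoothing and translation invariance are used for total variation denoising by Wang and Lucier [16]. The extremal kernels are due to Fejér [8] and Egerváry–Szász [7], and the saturation of positive kernels to Korovkin [10]. The worst-case formulation is that of optimal recovery [12]. We have not found either inequality of Theorem 1 (i) in the literature.

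### 1.2 Contribution

1. **The exact error.** We compute the worst-case resolvent error for every frequency set and every right-hand side (Theorem 1). An optimal reconstruction is a $1$-Lipschitz encoder–decoder map (Proposition 3). For the generated flows we determine the error up to a factor two, uniformly in time.

2. **Operator-independent rates.** Inputs of degree $N$ determine the resolvent up to $\frac1{2\pi}\sin\frac{\pi}{N+2}\,\|\nabla f\|$, and this constant is sharp in every dimension. On $H^s$ balls the worst-case local graph distance has order $N^{-\min(s,1)}$ (Corollary 1). The resolvent bound also holds for the Fourier–Galerkin method (Corollary 2).

3. **Consistency of training.** For random Fourier inputs of unbounded degree, almost surely every sequence of maximally monotone models with vanishing training loss converges to the target in the global graph sense (Theorem 2).

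### 1.3 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with variable $\xi$, and let $H=L^2(\mathbb T^d;\mathbb R^\ell)$. The space $H\times H$ carries its Hilbert norm. We write $\tau_hu=u(\cdot-h)$ and $u^\circ=u-\int u$. We fix a constant function $e$ of norm one, and put $\|u\|_{H^s}^2=\sum_k\max(1,|k|)^{2s}|\hat u(k)|^2$.

Throughout, $\Lambda\subset\mathbb Z^d$ is finite and $0\in\Lambda=-\Lambda$. The functions with frequencies in $\Lambda$ form the space $V=V_\Lambda$, and $P$ is the orthogonal projection onto it. A subscript $N\ge1$ refers to $\Lambda_N=\{k:|k|_\infty\le N\}$.

For a maximally monotone $A$ and $\lambda>0$, put $J^A_\lambda=(I+\lambda A)^{-1}$ and $R^A_\lambda=2J^A_\lambda-I$. We omit $\lambda$ when it equals $1$. Both maps are nonexpansive on all of $H$, and
$$y\in A(x)\iff R^A_\lambda(x+\lambda y)=x-\lambda y .$$
For $f\in D(A)$, the problem $-\dot x\in A(x)$, $x(0)=f$, has a unique Lipschitz solution $S^A_tf$. The maps $S_t^A$ extend to nonexpansive maps on $\overline{D(A)}$. The element of least norm in $A(u)$ is $A^0u$. These facts are in [4, Chapters II–III].

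## 2 Obstacles to Identification

We recall how graphs are compared and then describe the two obstacles. In the examples of this section, $\ell=1$.

### 2.1 Graph convergence

**Definition 1 (Graph convergence and local graph distance [9]).** We write $B_n\xrightarrow{g}A$ if every point of $\operatorname{gph}A$ is a limit of points of $\operatorname{gph}B_n$, and every limit of such points along a subsequence lies in $\operatorname{gph}A$. For compact $K\subset H\times H$, with $\sup\emptyset=0$, set
$$d_{\mathrm{gph},K}(A,B)=\max\Big\{\sup_{\zeta\in K\cap\operatorname{gph}A}\operatorname{dist}(\zeta,\operatorname{gph}B),\ \sup_{\zeta\in K\cap\operatorname{gph}B}\operatorname{dist}(\zeta,\operatorname{gph}A)\Big\}.$$

### 2.2 Lack of uniqueness

Maximal monotonicity alone does not allow identification, and partial translation symmetry does not help.

**Example 1.** Let $\Gamma$ be a proper closed subgroup of $\mathbb T^d$. There are two distinct linear maximally monotone operators that commute with $\tau_h$ for all $h\in\Gamma$, and that are defined and equal on all trigonometric polynomials.

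See Appendix A.1.

### 2.3 Lack of density

With full symmetry, one might expect the data to be dense in the graph. This can fail.

**Example 2.** Let $d\ge3$ and let $A$ be the subdifferential of the total variation $\mathrm{TV}$ on $H$. The pairs $(u,z)\in\operatorname{gph}A$ in which $u$ is a trigonometric polynomial are not dense in $\operatorname{gph}A$.

See Appendix A.2. Our positive results nevertheless apply to this operator (Example 3).

## 3 Identification of Equivariant Operators

### 3.1 Invariant data

**Definition 2 (Data sets).** A set $G\subset H\times H$ is *invariant* if $(u,z)\in G$ implies $(\tau_hu,\tau_hz)\in G$ for all $h\in\mathbb T^d$. An operator is *equivariant* if its graph is invariant.

A *$\Lambda$-data set* is an invariant monotone set $G\subset V\times H$ whose inputs $u$ are dense in $V$. For maximally monotone $A$ and $B$, we write $A\sim_\Lambda B$ if their graphs contain a common $\Lambda$-data set.

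For instance, suppose that $A$ is equivariant, $V\subset D(A)$, and $B=A$ on $V$. Then $A\sim_\Lambda B$, whether or not $B$ is equivariant. We require only dense inputs because singular operators, such as the $p$-Laplacian with $p$ near $1$, are not defined on all of $V$.

**Proposition 1.** Let $G$ be a $\Lambda$-data set and $G_P=\{(u,Pz):(u,z)\in G\}$. Then $G_P$ has a unique maximally monotone extension $C$ in $V\times V$. It satisfies $D(C)=V$ and
$$C(v)=\operatorname{conv}\{w:(v,w)\in\overline{G_P}\}.$$

This is a standard finite-dimensional fact; Appendix A.3 contains a proof. We call $C$ the *Galerkin operator* of $G$. If $G$ is the graph of a continuous map $A:V\to H$, then $C=PA$.

### 3.2 Positive encoders

**Definition 3 (Kernel defect).** Let $\mathcal P_\Lambda$ be the set of probability measures $\nu$ on $\mathbb T^d$ with $\hat\nu(k)=0$ for $k\notin\Lambda$. For $\nu\in\mathcal P_\Lambda$, define $E_\nu:H\to V$ by $E_\nu f=\int\tau_hf\,d\nu(h)$. Set
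$$\sigma_\nu(f)=\big(\|f\|^2-\|E_\nu f\|^2\big)^{1/2},\qquad \delta_\Lambda(f)=\min_{\nu\in\mathcal P_\Lambda}\sigma_\nu(f).$$

The minimum exists because $\mathcal P_\Lambda$ is a nonempty compact subset of a finite-dimensional space. Each $\sigma_\nu$ is a seminorm that is bounded by the norm and vanishes on constants. Hence $\delta_\Lambda$ is $1$-Lipschitz and $\delta_\Lambda(f)=\delta_\Lambda(f^\circ)$.

The size of $\delta_N$ is given by the following Fourier form of the $L^2$ modulus of continuity:
$$\omega_N(f)^2=\sum_k\min\{1,|k|^2/N^2\}\,|\hat f(k)|^2 .$$

**Proposition 2.** There is $\nu_N\in\mathcal P_N$ such that, for all $f\in H$,
$$\frac{2}{3\sqrt d}\,\omega_N(f)\le\delta_N(f)\le\sigma_{\nu_N}(f)\le\pi\,\omega_N(f).$$
In particular, $\delta_N(f)\to0$. For $f\in H^1$,
$$\delta_N(f)\le\sigma_{\nu_N}(f)\le\frac1{2\pi}\sin\frac{\pi}{N+2}\,\|\nabla f\|,$$
with equality throughout for $f=e\cos2\pi\xi_1$.

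See Appendix A.4. We now use $E_\nu$ as an encoder and its adjoint as a decoder.

**Proposition 3.** Let $G$ be a $\Lambda$-data set with Galerkin operator $C$. Let $B$ be any maximally monotone operator with $G\subset\operatorname{gph}B$. For all $\nu\in\mathcal P_\Lambda$, $\lambda>0$ and $t\ge0$,
$$\|R^B_\lambda f-E_\nu^*R^C_\lambda E_\nu f\|\le\sigma_\nu(f)\qquad(f\in H),$$
$$\|S^B_tf-E_\nu^*S^C_tE_\nu f\|\le\sigma_\nu(f)\qquad(f\in\overline{D(B)}).$$

See Appendix A.5. The operator $(I-E_\nu^*R^C_\lambda E_\nu)/(2\lambda)$ has the structure-preserving form introduced in [9]. Its $1$-Lipschitz latent map $R^C_\lambda$ is determined by the data.

### 3.3 Identification result

Our main result says that the first bound of Proposition 3, minimized over $\nu$, cannot be improved at any $f$.

**Theorem 1.** Let $f\in H$ and $\lambda>0$.

**(i)** We have
$$\sup_{A\sim_\Lambda B}\|J^A_\lambda f-J^B_\lambda f\|=\delta_\Lambda(f).$$
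The supremum is unchanged if $A,B:H\to H$ are required to be equivariant, Lipschitz, strongly monotone and equal on $V$.

**(ii)** If $A$ and $B$ are required to be subdifferentials of continuous, translation-invariant convex functionals, the supremum is at least $\frac12\delta_\Lambda(f)$.

**(iii)** Over pairs with $f\in\overline{D(A)}\cap\overline{D(B)}$,
$$\delta_\Lambda(f)\le\sup_{A\sim_\Lambda B}\ \sup_{t\ge0}\|S^A_tf-S^B_tf\|\le2\delta_\Lambda(f).$$

The upper bounds follow from Proposition 3. For the lower bounds we add a high-frequency term to the outputs of the identity on $V$. This keeps the data monotone and moves the points $u+Au$ away from $f$. By the Hahn–Banach theorem, the only obstructions to doing so are the kernels in $\mathcal P_\Lambda$. The details are in Appendix A.6.

**Corollary 1.** If $A\sim_NB$ and $f\in H^1$, then
$$\|J^A_\lambda f-J^B_\lambda f\|\le\frac1{2\pi}\sin\frac{\pi}{N+2}\,\|\nabla f\|.$$
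The constant is optimal for all $d,\ell,N,\lambda$. For $s>0$ and $K_s=\{(x,y):\|x\|_{H^s},\|y\|_{H^s}\le1\}$,
$$(N+1)^{-\min(s,1)}\le\sup_{A\sim_NB}d_{\mathrm{gph},K_s}(A,B)\le9\,N^{-\min(s,1)}.$$

**Corollary 2.**

**(i)** An equivariant monotone map from the trigonometric polynomials into $H$ has exactly one maximally monotone extension. This extension is equivariant.

**(ii)** Let $A$ be maximally monotone, and let its graph contain a $\Lambda$-data set with Galerkin operator $C$. Then
$$\|J^A_\lambda f-J^C_\lambda Pf\|\le\delta_\Lambda(f),\qquad\sup_{t\ge0}\|S^A_tf-S^C_tPf\|\le\sqrt5\,\delta_\Lambda(f),$$
for $f\in H$ and $f\in\overline{D(A)}$, respectively.

The corollaries are proved in Appendices A.7 and A.8.

**Remark 1.**

1. By Theorem 1 (i), any method that predicts $J^A_\lambda f$ from $A|_V$ has worst-case error at least $\frac12\delta_\Lambda(f)$. For a minimizing $\nu$, the prediction $\frac12(f+E_\nu^*R^C_\lambda E_\nu f)$ attains this value. It uses only the low-frequency part of the outputs.
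2. Since $\omega_N(f)\ge\|f^\circ\|/N$, the worst-case error is never $o(1/N)$ for a nonconstant $f$. This holds even when $f$ is itself one of the training inputs.
3. Corollary 2 covers monotone differential operators and systems of any order whose nonlinearity is smooth and independent of $\xi$. No growth or coercivity condition is involved.

## 4 Learning from Samples

We now pass to finitely many samples, fitted approximately. Let $A$ be equivariant and maximally monotone. Let $u_1,u_2,\dots$ be independent with a common law $\mu$ satisfying $\mu(D(A))=1$. Define the training loss
$$\mathcal L_n(B)=\max_{i\le n}\operatorname{dist}\big((u_i,A^0u_i),\operatorname{gph}B\big).$$
For single-valued $B$, it is bounded by the $\ell^\infty$ loss and by the graph loss of [9], taken without smoothing and with unit weights.

We say that $\mu$ *covers* $V$ if Lebesgue measure on $V$ is absolutely continuous with respect to $\mu$. For example, draw a degree $N$ from a distribution with unbounded support, and then draw a nondegenerate Gaussian element of $V_N$. The resulting law covers infinitely many $V_N$.

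**Theorem 2.** Almost surely, the following holds for every sequence of maximally monotone operators $B_n$ with $\mathcal L_n(B_n)\to0$.

**(i)** If $\mu$ covers $V_\Lambda$, then $\limsup_n\|J^{B_n}f-J^Af\|\le\delta_\Lambda(f)$ for all $f\in H$.

**(ii)** If $\mu$ covers $V_N$ for infinitely many $N$, then $B_n\xrightarrow{g}A$.

See Appendix A.9. Neither the models nor $\mu$ need have any symmetry. The Gaussian law above is admissible whenever almost every trigonometric polynomial of each degree lies in $D(A)$. This is clear for the derivative, and it also holds for some singular targets.

**Example 3.** Let $\ell=1$, $1\le p<\infty$ and $p>2-d/2$. Let $A$ be the subdifferential of $\frac1p\int|\nabla u|^p$, understood as $\mathrm{TV}$ when $p=1$. Then almost every $u\in V_N$ lies in $D(A)$. This includes the case $d=2$, $p=1.2$ used in [9], and the operator of Example 2.

See Appendix A.10. When the model is equivariant too, there is a bound for each finite sample.

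**Proposition 4.** Let $A,B$ be equivariant and maximally monotone. Let $u_i\in V$, $z_i\in A(u_i)$ and $z_i'\in B(u_i)$ for $i\le n$, and put
$$\varepsilon=\max_i\min_j\|(u_i,Pz_i)-(u_j,Pz'_j)\|.$$
Then, for all $f\in H$ and $\nu\in\mathcal P_\Lambda$,
$$\|J^Af-J^Bf\|\le\sigma_\nu(f)+\min_i\|E_\nu f-u_i-Pz_i\|+\varepsilon .$$

The three terms measure the band limit, the coverage of the sample and the training error. See Appendix A.11.

## 5 Conclusion

Band-limited inputs determine the resolvent of an equivariant maximally monotone operator up to the kernel defect $\delta_\Lambda$, and in the worst case no better. The main limitations are the following.

(a) The results use periodic boundary conditions and full translation symmetry. By Example 1, variable coefficients require further assumptions.

(b) For flows and for subdifferentials, the worst-case error is determined only up to a factor two.

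(c) The extremal operators are not constructed as differential operators. Smaller classes of targets may allow faster rates.

(d) Theorem 2 gives no rate in $n$. Its covering hypothesis also excludes inputs made of only a few modes from the band, such as those in the experiments of [9].

## References

[1] B. Adcock, S. Brugiapaglia, X. Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.

[2] C. Bardos, E. Tadmor. Stability and spectral convergence of Fourier method for nonlinear problems. On the shortcomings of the 2/3 de-aliasing method. arXiv:1308.5314, 2013.

[3] K. Bredies, J. Chirinos-Rodriguez, E. Naldi. Learning firmly nonexpansive operators. Preprint, 2024.

[4] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] G. Cavagnari, G. Savaré, G. E. Sodini. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. arXiv:2305.04678, 2023.

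[6] N. Chandramoorthy, D. Sanz-Alonso, N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320, 2026.

[7] E. Egerváry, O. Szász. Einige Extremalprobleme im Bereiche der trigonometrischen Polynome. *Math. Z.* 27, 1928.

[8] L. Fejér. Über trigonometrische Polynome. *J. Reine Angew. Math.* 146, 1916.

[9] T. Furuya, Y. Korolev, T. Yaguchi. Approximation of maximally monotone operators: a graph convergence perspective. arXiv:2605.12301, 2026.

[10] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[11] N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* 16, 1976.

[12] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

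[13] J.-C. Pesquet, A. Repetti, M. Terris, Y. Wiaux. Learning maximally monotone operators for image recovery. *SIAM J. Imaging Sci.* 14, 2021.

[14] R. T. Rockafellar, R. J-B Wets. *Variational Analysis*. Springer, 1998.

[15] U. Subedi, A. Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.

[16] J. Wang, B. J. Lucier. Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing. *SIAM J. Numer. Anal.* 49, 2011.

## A Proofs

### A.1 Proof of Example 1

We first work on $L^2(0,1)$. Put $b(\xi)=(\sin\pi\xi)^{1/3}$, $s(\xi)=\int_0^\xi b^{-2}$ and $L=s(1)<\infty$. The formula $U(s(\xi))=b(\xi)u(\xi)$ defines a unitary map $u\mapsto U$ onto $L^2(0,L)$. Under it, $dU/ds$ corresponds to
$$b(bu)'=b^2u'+bb'u.$$
Since $bb'\in L^2$ and $b$ vanishes at both endpoints, trigonometric polynomials are mapped into $H^1_0(0,L)$.

The operators $d/ds$ with domains $\{U\in H^1(0,L):U(L)=\pm U(0)\}$ are skew-adjoint, hence maximally monotone. They are distinct and agree on $H^1_0(0,L)$. Their pullbacks therefore agree on trigonometric polynomials.

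Since $\Gamma$ is closed and proper, there is $k\in\mathbb Z^d\setminus\{0\}$ with $k\cdot h\in\mathbb Z$ for all $h\in\Gamma$. The isometry $u\mapsto u(k\cdot\xi)$ transfers the two operators to the subspace of $H$ with frequencies in $\mathbb Zk$. The group $\Gamma$ acts trivially on this subspace, and the projection onto it preserves trigonometric polynomials. Taking direct sums with the zero operator on the orthogonal complement gives the required pair. ∎

### A.2 Proof of Example 2

The relation $z\in A(u)$ means that $\langle z,v\rangle\le\mathrm{TV}(v)$ for all $v\in H$, with equality at $v=u$. In particular, $\int z=0$.

Let $u$ be a nonconstant trigonometric polynomial and $z\in A(u)$. By the coarea formula,
$$\int_{\mathbb R}\Big(\operatorname{Per}\{u>t\}-\int_{\{u>t\}}z\Big)dt=\mathrm{TV}(u)-\langle z,u\rangle=0.$$
The integrand is nonnegative, so it vanishes for almost every $t$. Level sets of $u$ have measure zero, so $t\mapsto|\{u>t\}|$ is continuous. We may thus choose such a $t$ with $|\{u>t\}|\in(\frac13,\frac23)$. The isoperimetric inequality on $\mathbb T^d$ gives
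$$\|z\|\ge\operatorname{Per}\{u>t\}\ge c_d>0.$$

It now suffices to find $(x,y)\in\operatorname{gph}A$ with $x$ nonconstant and $\|y\|<c_d$. For $d\ge3$, multiples of indicators of small balls show that $\{v^\circ:v\in H,\ \mathrm{TV}(v)\le1\}$ is unbounded in $H$. By uniform boundedness, there is $f\in H$ of mean zero with $\sup\{\langle f,v\rangle:\mathrm{TV}(v)\le1\}=\infty$.

Take $\lambda>\|f\|/c_d$, $x=J^A_\lambda f$ and $y=(f-x)/\lambda$. The map $I-J^A_\lambda$ is nonexpansive and vanishes at $0$, so $\|y\|<c_d$. If $x$ were constant, then $\int y=0$ would force $x=0$. Then $f/\lambda\in A(0)$, contrary to the choice of $f$. ∎

### A.3 Proof of Proposition 1

The set $G_P$ is monotone because the inputs of $G$ lie in $V$. Let $C$ be any maximally monotone extension of it in $V\times V$.

In finite dimensions, the domain of a maximally monotone operator lies between a convex set and its closure, and the operator is locally bounded in the interior of its domain [14, Theorem 12.41, Corollary 12.38]. Since $D(C)$ is dense, it equals $V$, and $C$ is locally bounded. Hence $M(v)=\{w:(v,w)\in\overline{G_P}\}$ is a nonempty compact subset of the convex set $C(v)$.

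Let $w\in C(v)$ and $a\in V$. Choose $(v_n,w_n)\in G_P$ with $n(v_n-v)\to a$. Along a subsequence, $w_n\to w'\in M(v)$. Monotonicity gives $\langle w'-w,a\rangle\ge0$. Since $a$ is arbitrary, separation yields $w\in\operatorname{conv}M(v)$. This proves the formula, and with it uniqueness. ∎

### A.4 Proof of Proposition 2

We use Fejér's theorem [8]: among nonnegative trigonometric polynomials $\kappa$ on $\mathbb T$ of degree at most $n\ge0$ and mean one, the maximum of $|\hat\kappa(1)|$ is $\cos\frac\pi{n+2}$. Note also that
$$\sigma_\nu(f)^2=\sum_k(1-|\hat\nu(k)|^2)|\hat f(k)|^2 .$$

**Upper bounds.** Let $\kappa$ be a maximizer for $n=N$, and let $\nu_N$ have density $\prod_i\kappa(\xi_i)$. Since $1-\cos j\theta\le j^2(1-\cos\theta)$ for $j\in\mathbb Z$,
$$1-|\hat\kappa(j)|^2=\iint\big(1-\cos2\pi j(t-t')\big)\kappa(t)\kappa(t')\,dt\,dt'\le j^2\sin^2\frac\pi{N+2}.$$
Using $1-\prod t_i\le\sum(1-t_i)$ for $t_i\in[0,1]$, we get
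$$1-|\hat\nu_N(k)|^2\le\min\Big\{1,|k|^2\sin^2\frac\pi{N+2}\Big\}.$$
Both upper bounds follow.

**Lower bounds.** Let $\nu\in\mathcal P_N$ and $k\ne0$. The image of $\nu$ under $h\mapsto k\cdot h$ is a probability measure on $\mathbb T$ with Fourier coefficients $\hat\nu(jk)$. Its degree is at most $n=\lfloor N/|k|_\infty\rfloor$. Therefore
$$(1-|\hat\nu(k)|^2)^{1/2}\ge\sin\frac\pi{n+2}\ge\frac2{n+2}\ge\frac2{3\sqrt d}\min\{1,|k|/N\}.$$
This proves the lower bound. The first inequality with $k=\pm(1,0,\dots,0)$ gives the equality case. ∎

### A.5 Proof of Proposition 3

Fix $\nu\in\mathcal P_\Lambda$ and write $E=E_\nu$. Define a bounded linear map $W:H\times V\to L^2(\nu;H)$ by
$$W(x,v)(h)=\tau_hx-v.$$
Then $\|W(x,v)\|^2=\|x\|^2-2\langle Ex,v\rangle+\|v\|^2$. Since $\|E^*\|\le1$,
$$\|x-E^*v\|^2\le\|W(x,v)\|^2=\sigma_\nu(x)^2+\|Ex-v\|^2.\tag{1}$$

**Lemma 1.** Let $x,y\in H$ and $\eta\ge0$. Assume one of the following.

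(a) $(v,w)=(u,Pz)$, where $(u,z)\in V\times H$ and $\langle x-\tau_hu,y-\tau_hz\rangle\ge\eta$ for all $h$.

(b) $(v,w)\in\operatorname{gph}C$, where $C$ is the Galerkin operator of a $\Lambda$-data set $G$, and $\langle x-u,y-z\rangle\ge\eta$ for all $(u,z)\in G$.

Then
$$\langle W(x,v),W(y,w)\rangle\ge\eta.\tag{2}$$
Moreover, for $\lambda>0$ and $f=x+\lambda y$,
$$\|x-\lambda y-E^*(v-\lambda w)\|^2+4\lambda\eta\le\sigma_\nu(f)^2+\|Ef-v-\lambda w\|^2.\tag{3}$$

*Proof.* In case (a), applying the hypothesis with $-h$ gives $\langle\tau_hx-u,\tau_hy-z\rangle\ge\eta$. Integrate against $\nu$. Since $Ex-u\in V$,
$$\int\langle\tau_hx-u,\,z-Pz\rangle\,d\nu(h)=\langle Ex-u,\,z-Pz\rangle=0.$$
So $z$ may be replaced by $Pz$, which gives (2).

In case (b), invariance of $G$ and case (a) give (2) for all $(v,w)\in G_P$. The left side of (2) is continuous in $(v,w)$ and affine in $w$. By Proposition 1, the inequality extends to $\operatorname{gph}C$.

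Finally, by linearity of $W$,
$$\|W(x-\lambda y,v-\lambda w)\|^2=\|W(f,v+\lambda w)\|^2-4\lambda\langle W(x,v),W(y,w)\rangle.$$
Combining this with (1) and (2) gives (3). ∎

**Resolvents.** Write $f=x+\lambda y$ with $y\in B(x)$, and $Ef=v+\lambda w$ with $w\in C(v)$. Since $B$ is monotone and its graph contains $G$, case (b) holds with $\eta=0$. Inequality (3) is then the first assertion.

**Flows.** Let $f\in D(B)$, $x(t)=S^B_tf$ and $v(t)=S^C_tEf$. By (2), for almost every $t$,
$$\frac d{dt}\|W(x,v)\|^2=-2\langle W(x,v),W(-\dot x,-\dot v)\rangle\le0.$$
By (1), $\|x(t)-E^*v(t)\|\le\|W(f,Ef)\|=\sigma_\nu(f)$. The bound extends to $\overline{D(B)}$ by continuity. ∎

### A.6 Proof of Theorem 1

Apply Proposition 3 to $A$ and to $B$, with their common data set and a minimizing $\nu$. Since $J^A_\lambda-J^B_\lambda=\frac12(R^A_\lambda-R^B_\lambda)$, the triangle inequality gives the upper bounds in (i) and (iii). We turn to the lower bounds.

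**Step 1: Reductions.** We work within the restricted classes of (i) and (ii), whose operators are defined everywhere. Dividing the operators by $\lambda$ reduces the problem to $\lambda=1$. Replacing $A,B$ by $A(\cdot-c),B(\cdot-c)$, with $c$ constant, reduces it to $\int f=0$. The suprema over these classes are $2$-Lipschitz in $f$, and $\delta_\Lambda$ is continuous. By density we may therefore assume
$$\hat f(0)=0,\qquad\hat f(k)\ne0\quad\text{for all }k\ne0.\tag{4}$$
We may also assume $\delta_\Lambda(f)>0$. Put $m_0=\max_{\nu\in\mathcal P_\Lambda}\|E_\nu f\|$, so that $\delta_\Lambda(f)^2=\|f\|^2-m_0^2$.

**Step 2: The high-frequency outputs.**

**Lemma 2.** Assume (4) and let $m>m_0$. There is an equivariant Lipschitz map $q:V\to V^\perp$, with $q(0)=0$ and $q(v)=q(v^\circ)$, such that
$$\langle\tau_hf,\,v+q(v)\rangle\le m\|v^\circ\|\qquad(h\in\mathbb T^d,\ v\in V).\tag{5}$$

*Proof.* If $\Lambda=\{0\}$, take $q=0$. Otherwise let $\Sigma$ be the unit sphere of the mean-zero subspace of $V$, and fix $v\in\Sigma$. We claim that some $z\in V^\perp$ satisfies $\max_h\langle\tau_hf,v+z\rangle<m$.

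Suppose not. The functions $h\mapsto\langle\tau_hf,v+z\rangle-m$, for $z\in V^\perp$, then form an affine subspace of $C(\mathbb T^d)$ disjoint from the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ with nonnegative integral against each of them. That is,
$$\langle\nu*f,\,v+z\rangle\ge m\qquad\text{for all }z\in V^\perp.$$
This forces $\nu*f\in V$. By (4), $\hat\nu$ vanishes outside $\Lambda$, so $\nu\in\mathcal P_\Lambda$. Taking $z=0$ gives $m\le\|E_\nu f\|\le m_0$, a contradiction.

The $z$ found for $v$ also works on a neighbourhood of $v$, and the required inequality is convex in $z$. A finite Lipschitz partition of unity on the compact set $\Sigma$ thus gives a Lipschitz map $q_0:\Sigma\to V^\perp$ satisfying (5) on $\Sigma$. Put
$$q_1(v)=\int_{\mathbb T^d}\tau_{-h'}\,q_0(\tau_{h'}v)\,dh'.$$
This map is Lipschitz and equivariant. It satisfies (5) on $\Sigma$ because
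$$\langle\tau_hf,\,v+\tau_{-h'}q_0(\tau_{h'}v)\rangle=\langle\tau_{h+h'}f,\,\tau_{h'}v+q_0(\tau_{h'}v)\rangle\le m.$$
Finally, set $q(v)=\|v^\circ\|\,q_1(v^\circ/\|v^\circ\|)$, with $q(v)=0$ when $v^\circ=0$. The homogeneous extension of a Lipschitz map on the unit sphere is Lipschitz, and (5) holds on $V$ since $f$ has mean zero. ∎

Let $L$ be a Lipschitz constant of $q$. Then $\|q(v)\|\le L\|v^\circ\|$.

**Step 3: The lower bound in (i).** Let $0<\rho<\delta_\Lambda(f)$. Choose $m>m_0$ with $\varepsilon:=\|f\|^2-m^2-\rho^2>0$, and take $q$ from Lemma 2. Consider the translation-invariant sets
$$X=\{\alpha\tau_hf+c:\ \alpha\ge1,\ h\in\mathbb T^d,\ c\text{ constant}\},\qquad Y=\{v+q(v):v\in V\}.$$
Define two equivariant maps on $X\cup Y$ by
$$R_\pm=\pm\rho e\ \text{ on }X,\qquad R_\pm(v+q(v))=-q(v).$$
We check that they are well defined and have a Lipschitz constant $\theta<1$.

On $X$ they are constant. On $Y$ they are $L/\sqrt{1+L^2}$-Lipschitz, because $q$ takes values in $V^\perp$. Now let $g=\alpha\tau_hf+c\in X$ and $g'=v+q(v)\in Y$. Since $e\in V$,
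$$\|R_\pm g-R_\pm g'\|^2=\rho^2+\|q(v)\|^2.$$
Discarding the mean of $g-g'$ and using (5),
$$\begin{aligned}\|g-g'\|^2&\ge\alpha^2\|f\|^2+\|v^\circ\|^2+\|q(v)\|^2-2\alpha m\|v^\circ\|\\&=\alpha^2\rho^2+\|q(v)\|^2+Q,\end{aligned}$$
where $Q=\varepsilon\alpha^2+(\|v^\circ\|-\alpha m)^2$. In particular, $X$ and $Y$ are disjoint. The expression $Q$ is a positive definite quadratic form in $(\alpha,\|v^\circ\|)$. So there is $c_0>0$, independent of $g$ and $g'$, with
$$Q\ge c_0\big(\alpha^2\rho^2+L^2\|v^\circ\|^2\big)\ge c_0\big(\rho^2+\|q(v)\|^2\big).$$
Hence $\|g-g'\|^2\ge(1+c_0)\|R_\pm g-R_\pm g'\|^2$, as required.

By Kirszbraun's theorem, $R_\pm$ extends to a $\theta$-Lipschitz map $H\to H$. Replace the extension by $\int\tau_{-h}R_\pm\tau_h\,dh$. This makes it equivariant and preserves both $\theta$ and the values on $X\cup Y$. (The invariant extension theorem in [5] also applies.) Define
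$$\operatorname{gph}A_\pm=\Big\{\Big(\frac{g+R_\pm g}2,\frac{g-R_\pm g}2\Big):g\in H\Big\}.$$
Since $\theta<1$, the map $I+R_\pm$ is a bi-Lipschitz bijection of $H$. Thus $A_\pm:H\to H$ is single-valued, Lipschitz and equivariant. The graph points with parameters $g,g'$ satisfy
$$\langle x-x',y-y'\rangle\ge\tfrac14(1-\theta^2)\|g-g'\|^2\ge\tfrac14(1-\theta^2)\|x-x'\|^2.$$
So $A_\pm$ is strongly monotone. It is maximal because $I+A_\pm$ is onto.

Taking $g=2v+q(2v)\in Y$ shows that $A_\pm v=v+q(2v)$ for $v\in V$. Hence $A_+=A_-$ on $V$. Taking $g=f\in X$ gives
$$J^{A_\pm}f=\tfrac12(f\pm\rho e).\tag{6}$$
These two points are at distance $\rho$. Letting $\rho\uparrow\delta_\Lambda(f)$ proves (i).

**Step 4: The lower bound in (iii).** Use the same operators. For $0\le t\le\log2$, put
$$x_\pm(t)=\exp(-t)f\pm(1-\exp(-t))\rho e.$$
Then $x_\pm-\dot x_\pm$ equals $2\exp(-t)f$ plus a constant, so it lies in $X$. Also $x_\pm+\dot x_\pm=\pm\rho e$. Therefore $-\dot x_\pm=A_\pm x_\pm$, and $x_\pm(t)=S^{A_\pm}_tf$. At $t=\log2$ the two solutions are at distance $\rho$.

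**Step 5: Subdifferentials.** Now let $0<\rho<\frac12\delta_\Lambda(f)$. Choose $m>m_0$ with $4\rho^2\le\|f\|^2-m^2$, and take $q$ from Lemma 2. Put $x_\pm=\frac12(f\pm\rho e)$ and $y_\pm=\frac12(f\mp\rho e)$. Let $\Phi_\pm(u)$ be the supremum of the two families of affine functions
$$\langle v+q(v),u\rangle-\tfrac12\|v\|^2\quad(v\in V),\qquad\langle\tau_hy_\pm,u\rangle-\tfrac12\|y_\pm\|^2\quad(h\in\mathbb T^d).$$
The functional $\Phi_\pm$ is convex and translation-invariant. It is bounded on bounded sets, hence continuous.

At a point $u\in V$, all these affine functions are at most $\frac12\|u\|^2$, and the one with $v=u$ attains this value. Thus $u+q(u)\in\partial\Phi_\pm(u)$, and so $\partial\Phi_+\sim_\Lambda\partial\Phi_-$.

At the point $x_\pm$, inequality (5) bounds the first family by
$$\tfrac12m\|v^\circ\|+\tfrac12\rho\|v-v^\circ\|-\tfrac12\|v\|^2\le\tfrac18(m^2+\rho^2).$$
Since $\langle\tau_hy_\pm,x_\pm\rangle=\frac14(\langle\tau_hf,f\rangle-\rho^2)$, the second family is largest at $h=0$. Its value there is
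$$\tfrac18(\|f\|^2-3\rho^2)\ge\tfrac18(m^2+\rho^2).$$
Hence $y_\pm\in\partial\Phi_\pm(x_\pm)$. As $x_\pm+y_\pm=f$, the resolvents at $f$ are $x_\pm$, and they are at distance $\rho$. This proves (ii). ∎

### A.7 Proof of Corollary 1

The first statement follows from Theorem 1 and Proposition 2.

**Upper bound.** Let $(x,y)\in K_s\cap\operatorname{gph}A$ and $f=x+y$. The point $(J^Bf,f-J^Bf)$ lies in $\operatorname{gph}B$. Its distance from $(x,y)$ is
$$\sqrt2\,\|J^Af-J^Bf\|\le\sqrt2\,\pi\,\omega_N(f)\le2\sqrt2\,\pi\,N^{-\min(s,1)}.$$
The same holds with $A$ and $B$ exchanged, and $2\sqrt2\,\pi<9$.

**Lower bound.** Let $f$ satisfy (4) and $\|f\|_{H^s}\le1$. Take $\rho<\delta_N(f)\le1$ and the operators $A_\pm$ from Step 3 above. By (6), the point $(x,y)=\frac12(f+\rho e,f-\rho e)$ lies in $K_s\cap\operatorname{gph}A_+$. For any $(x',y')\in\operatorname{gph}A_-$, nonexpansiveness of $R_-$ gives
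$$2\rho=\|R_+f-R_-f\|\le\|(x-y)-(x'-y')\|+\|(x+y)-(x'+y')\|\le2\|(x,y)-(x',y')\|.$$
So the supremum in the corollary is at least $\delta_N(f)$. By density, this holds for every mean-zero $f$ in the unit ball of $H^s$.

For $s\le1$, take $f=\sqrt2(N+1)^{-s}e\cos2\pi(N+1)\xi_1$. Then $\delta_N(f)=(N+1)^{-s}$. For $s\ge1$, take $f=\sqrt2\,e\cos2\pi\xi_1$. Then $\delta_N(f)=\sin\frac\pi{N+2}\ge\frac1{N+1}$. ∎

### A.8 Proof of Corollary 2

**(i)** An extension exists by Zorn's lemma. Any two extensions satisfy $A\sim_NB$ for every $N$. Since $\delta_N(f)\to0$, their resolvents coincide, and so $A=B$. Each $\tau_{-h}A\tau_h$ is also an extension, so $A$ is equivariant.

**(ii)** Define $B(v)=C(v)+V^\perp$, with $D(B)=V$. This operator is monotone on $H$, and $(I+\lambda B)^{-1}=J^C_\lambda P$ is defined everywhere. Hence $B$ is maximally monotone. Its graph contains the data set, so Theorem 1 (i) gives the first bound.

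We have $S^B_t=S^C_t$ on $V$, and $V\subset\overline{D(A)}$. By Theorem 1 (iii),
$$\|S^A_tf-S^C_tPf\|\le\|f-Pf\|+2\delta_\Lambda(Pf).$$
Since $E_\nu f=E_\nu Pf$, we have $\delta_\Lambda(f)^2=\|f-Pf\|^2+\delta_\Lambda(Pf)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.9 Proof of Theorem 2

As $\lambda\to0$, the vectors $(u-J^A_\lambda u)/\lambda$ stay bounded exactly when $u\in D(A)$, and they then converge to $A^0u$ [4, Proposition 2.6]. Hence $D(A)$ and $A^0$ are Borel.

Let $Z$ be the support of the image of $\mu$ under $u\mapsto(u,A^0u)$. Since $H$ is separable, the sample is almost surely dense in $Z$. We work on this event. If $\mathcal L_n(B_n)\to0$, then
$$\operatorname{dist}(\zeta,\operatorname{gph}B_n)\to0\qquad\text{for all }\zeta\in Z.\tag{7}$$

**Step 1: A data set inside $Z$.** Suppose that $\mu$ covers $V$. Let $\gamma$ be the standard Gaussian measure of the Euclidean space $V$. It is invariant under each $\tau_h$ and absolutely continuous with respect to $\mu$. Let $G$ be the support of its image under $u\mapsto(u,A^0u)$. Then
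$$G\subset Z\cap\operatorname{gph}A\cap(V\times H).$$
The set $G$ is invariant because $A^0$ is equivariant. Its inputs include $\gamma$-almost every $u$, so they are dense in $V$. Thus $G$ is a $\Lambda$-data set. Let $C$ be its Galerkin operator.

**Step 2: Proof of (i).** Fix $f$ and a minimizing $\nu$. Put $b=E_\nu^*R^CE_\nu f$ and $r_n=R^{B_n}f$. By (7) and nonexpansiveness of $R^{B_n}$,
$$\limsup_n\|r_n-(u-z)\|\le\|f-(u+z)\|\qquad\text{for all }(u,z)\in G.$$
In particular, $(r_n)$ is bounded. Pass to a subsequence along which $\|r_n-b\|$ tends to its upper limit, $r_n\rightharpoonup r$, and $\|r_n-r\|\to\beta$. Then $\|r_n-g\|^2\to\|r-g\|^2+\beta^2$ for every $g\in H$. Hence
$$\|r-(u-z)\|^2+\beta^2\le\|f-(u+z)\|^2\qquad\text{for all }(u,z)\in G.$$
With $x=\frac12(f+r)$ and $y=\frac12(f-r)$, this reads $\langle x-u,y-z\rangle\ge\beta^2/4$.

Apply (3) with $\lambda=1$, $\eta=\beta^2/4$ and the pair $(v,w)\in\operatorname{gph}C$ satisfying $v+w=E_\nu f$. We obtain $\|r-b\|^2+\beta^2\le\delta_\Lambda(f)^2$. Thus $\limsup_n\|r_n-b\|\le\delta_\Lambda(f)$. Proposition 3 gives $\|R^Af-b\|\le\delta_\Lambda(f)$, and (i) follows.

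**Step 3: Proof of (ii).** By (i) and Proposition 2, $J^{B_n}f\to J^Af$ for every $f$. If $y\in A(x)$ and $f=x+y$, the points $(J^{B_n}f,f-J^{B_n}f)\in\operatorname{gph}B_n$ converge to $(x,y)$.

Conversely, suppose that points $(x_n,y_n)\in\operatorname{gph}B_n$ converge to $(x,y)$ along a subsequence. By nonexpansiveness, $x_n=J^{B_n}(x_n+y_n)\to J^A(x+y)$. Hence $x=J^A(x+y)$, that is, $y\in A(x)$. ∎

### A.10 Proof of Example 3

For each $\xi$, the linear map $u\mapsto\nabla u(\xi)$ sends $V_N$ onto $\mathbb R^d$. By the parametric transversality theorem, almost every $u\in V_N$ has only nondegenerate critical points. Fix such a $u$, and let $r(\xi)$ be the distance to its finite critical set.

Off this set, the field $F=|\nabla u|^{p-2}\nabla u$ is smooth and satisfies $|F|\lesssim r^{p-1}$ and $|DF|\lesssim r^{p-2}$. The last function lies in $L^2$ because $p>2-d/2$. When we integrate by parts outside balls of radius $t$ around the critical points, the boundary terms are $O(t^{d+p-2})$ and tend to zero. Hence the distributional divergence of $F$ lies in $H$.

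Let $\Phi$ denote the energy. For smooth $v$, convexity gives
$$\Phi(v)\ge\Phi(u)+\int F\cdot\nabla(v-u)=\Phi(u)+\langle-\operatorname{div}F,\,v-u\rangle.$$
Mollification does not increase $\Phi$, so the inequality extends to all $v\in H$. Thus $-\operatorname{div}F\in A(u)$. ∎

### A.11 Proof of Proposition 4

Choose $i$ attaining the minimum in the statement, and call that minimum $\beta$. Choose $j$ such that $a=u_i-u_j$ and $b=P(z_i-z'_j)$ satisfy $\|a\|^2+\|b\|^2\le\varepsilon^2$.

By equivariance, Lemma 1 (a) applies with $\eta=0$ to $A$ and $(u_i,z_i)$, and to $B$ and $(u_j,z'_j)$. By (3),
$$\|R^Af-E_\nu^*(u_i-Pz_i)\|\le\sigma_\nu(f)+\beta,$$
$$\|R^Bf-E_\nu^*(u_j-Pz'_j)\|\le\sigma_\nu(f)+\beta+\|a+b\|.$$
Therefore
$$2\|J^Af-J^Bf\|\le2\sigma_\nu(f)+2\beta+\|a+b\|+\|a-b\|.$$
The parallelogram identity gives $\|a+b\|+\|a-b\|\le2\varepsilon$. ∎
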